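# The optimal grokking threshold of the uniform ball model

Claude

*Autonomous unpublished manuscript*

## Abstract

Žunkovič and Ilievski calculated the probability that a perceptron trained with the square loss reaches zero test error when the two classes are uniform on unit balls in $\mathbb R^D$ centred at $\pm\mu$. We determine how far this grokking probability can be raised. Let the direction of $\mu$ be uniformly random, let $\gamma=|\mu|^2-1>0$, and let $D\to\infty$ and $\gamma\to0$. Over all learners that output a linear classifier, the best grokking probability jumps from zero to one at $D/\Psi(D\gamma)$ samples, for an explicit function $\Psi$. This threshold is asymptotic to $1/\gamma$ when $D\gamma\to\infty$, and to approximately $1.107\sqrt{D/\gamma}$ when $D\gamma\to0$. If in addition $\log(1/\gamma)=D^{o(1)}$, the best threshold for minimisers of a convex margin loss with $L_1$ or $L_2$ regularisation is $1/\gamma$. The square loss with $L_2$ regularisation attains it.

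## 1 Introduction

Grokking is a drop of the test error to zero that occurs after the training data have been fitted [1]. Žunkovič and Ilievski [2] proposed a solvable setting for it, the uniform ball model. Two unit balls are separated by a small gap, and a perceptron is trained on $n$ samples with the regularised square loss. Because the classes are bounded, the test error can vanish exactly. The probability that it does so at the end of training is called the *grokking probability*.

The calculation in [2] concerns one loss, and it finds a large advantage of $L_1$ over $L_2$ regularisation. This leaves three questions. How many samples does zero test error require, whatever the learner? Can a better loss or regularisation reach that number? How is a transition to zero error related to the $1/\alpha$ learning curve, $\alpha=n/D$, of the standard teacher-student theory [3]? We answer them in the limit of large dimension $D$ and small gap parameter $\gamma$, with a uniformly random direction between the classes.

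**Main contributions –**

- We find the sharp threshold $n_*=D/\Psi(D\gamma)$ for learners that output a linear classifier (Theorem 1). Below it, every such learner fails with high probability. Above it, the centroid of an intersection of balls succeeds. No relation between $D$ and $\gamma$ is assumed. Non-linear classifiers can save at most a factor of two.
- Assuming $\log(1/\gamma)=D^{o(1)}$, we show that regularised minimisers of a convex margin loss need $(1-o(1))/\gamma$ samples, for every choice of the loss and of the $L_1$ and $L_2$ strengths (Theorem 2). The $L_2$ model of [2] is optimal in this class. It misses $n_*$ by an unbounded factor when $D\gamma\to0$.
- We find the exact asymptotic error of the centroid. For large $\alpha$ it follows the $1/\alpha$ law, with the constant of the Bayes-optimal perceptron (Section 3.5).

**Broader impact –** In [2] the classes are shifted along a coordinate axis. Our results show that the lower sample requirement of $L_1$ regularisation depends on this alignment and disappears for a random direction. They also give a simple task on which tuning the loss cannot close a polynomial gap. For $\gamma=D^{-3}$, convex-loss perceptrons need about $D^3$ samples, while about $1.107D^2$ suffice.

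## 2 Related work

Delayed generalisation has been analysed in linear regression [4, 5], in logistic regression near the edge of separability [6], and in homogeneous networks [7]. These works, like [2], study given training algorithms. We bound the grokking probability over all algorithms. For Gaussian mixtures, optimality properties of the square loss and of strong $L_2$ regularisation are known [8, 9]. Theorem 2 is an analogue for balls that is uniform over losses and allows $n\gg D$. The role of rotational invariance in comparing $L_1$ with $L_2$ regularisation goes back to Ng [10].

Our centroid is Pitman's estimator of location [11]. In fixed dimension, a discontinuous density allows an error of order $1/n$ [12], and limit laws for intersections of random balls and for smallest enclosing balls are known [13, 14]. The closest high-dimensional result is the upper bound of Gupta, Lee and Price [15] in terms of a smoothed Fisher information. It requires $n/D$ to be large, increasingly so as the smoothing is reduced. We borrow its two-stage design, and obtain matching bounds for the ball at every ratio $n/D$.

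Informally, the squared norm of a sample is a linear measurement of the centre with exponential noise. Our equation for the error therefore resembles those for optimal regression [16] and generalised linear models [17]. Those results concern designs with independent entries and fixed $n/D$, and we do not use them. We use the cavity method together with log-concavity, as in the rigorous theory of the Gardner problem [18, 19], and the two-replica argument for random projections [20]. The divergence theorem, applied to the posterior, supplies both the equation for the error and its concentration.

## 3 Optimal grokking in the uniform ball model

### 3.1 Model and threshold

An input with label $y=\pm1$ is uniform on the unit ball around $y\mu$. After multiplying the inputs by their labels, the training set is
$$z_i=\mu+u_i,\qquad i=1,\dots,n,$$
where the $u_i$ are independent and uniform on the unit ball of $\mathbb R^D$. In the notation of [2], $n=2N$. Put $\varepsilon=|\mu|>1$, $e=\mu/\varepsilon$ and $\gamma=\varepsilon^2-1$.

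The perceptron $\mathrm{sgn}(w\cdot x)$, $w\ne0$, has zero test error exactly when
$$w\cdot\mu\ge|w|\iff\Big|\frac w{|w|}-\mu\Big|^2\le\gamma\iff w\in\mathbb R_{>0}\,(e+\delta)\ \text{ with }\delta\perp e,\ |\delta|^2\le\gamma.\tag1$$
A bias only makes the condition stricter. The inequality $|w-\mu|^2\le\gamma$ is sufficient, since it gives $2w\cdot\mu\ge|w|^2+1$.

To allow for prior knowledge, we draw $e$ uniformly from the unit sphere of a subspace $V$ of dimension $s$. The main case is $s=D$. A *learner* is any possibly randomised map from the training set to $w$. It may know $V$ and $\varepsilon$. Its grokking probability $P_{\rm G}$ is the probability of Eq. 1. The *centroid learner* outputs the centroid $\hat\mu$ of $\{v\in V:|z_i-v|\le1\text{ for all }i\}$.

Let $G$ be a standard normal variable, with density $\phi$ and upper tail $\bar\Phi$. Define
$$h=\phi/\bar\Phi,\qquad H(x)=\mathbb E\,h(G+x),\qquad\Psi(q)=\sqrt q\,H(\sqrt q).$$
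In particular, $H(0)=\int\phi^2/\bar\Phi\approx0.903$. The normal hazard rate $h$ is increasing, and $h(x)-x$ decreases to zero. The same then holds for $H$. Thus $\Psi(q)/\sqrt q$ increases from $H(0)$ and $\Psi(q)/q$ decreases to $1$, so that
$$\Psi(q)\ge\max\{q,H(0)\sqrt q\},\qquad\sqrt{q'/q}\le\frac{\Psi(q')}{\Psi(q)}\le q'/q\quad(q\le q').\tag2$$

**Theorem 1.** *Fix $\zeta\in(0,1)$. Let $s\to\infty$ and $n_*=s/\Psi(D\gamma)\to\infty$.*

*(a) If $n\le(1-\zeta)n_*$, then $P_{\rm G}\to0$ for every learner.*

*(b) If $n\ge(1+\zeta)n_*$, then $P_{\rm G}\to1$ for the centroid learner.*

*(c) Whenever $s,n\to\infty$, the ratio $D|\hat\mu-\mu|^2/\Psi^{-1}(s/n)$ converges to $1$ in mean.*

For $s=D$, the assumptions say exactly that $D\to\infty$ and $\gamma\to0$.

In the proofs we rescale by $\sqrt D$ and write $Z_i=\theta+U_i$. Here $U_i$ is uniform on the centred ball $B$ of radius $\sqrt D$. We set
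$$K_n=V\cap\bigcap_{i\le n}(Z_i+B),\qquad\kappa=\Psi^{-1}(s/n).$$
For $D\ge3$, the one-dimensional marginals of the uniform laws on $B$ and on $\partial B$ have density at most $1/2$, variance at most $1$, fourth moment at most $3$, and bounded subgaussian norm. The letters $C,c$ denote positive absolute constants. "With high probability" means with probability tending to one.

### 3.2 Posterior variance

We first solve an auxiliary problem in which $\theta$ has the Gaussian prior $\mathcal N(0,\Lambda^{-1}I_V)$. Call this law, conditioned on a convex body $K\subset V$, a *restricted Gaussian*. The posterior $\pi_n$ is the restricted Gaussian on $K_n$. We write $\pi[f]$ for the integral of $f$, $m=\pi[v]$ for the mean, and $q=\pi[|v-m|^2]$ for the variance. For $\pi_n$ we write $m_n$ and $q_n$.

A restricted Gaussian, or any translate of one, satisfies the Brascamp–Lieb and Gaussian concentration inequalities [21, 22]:
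$$\mathrm{Var}_\pi f\le\Lambda^{-1}\pi[|\nabla f|^2],\qquad\pi\{f\le\pi[f]-t\}\le\exp(-\Lambda t^2/2).\tag3$$
The second holds for $1$-Lipschitz $f$ and $t\ge0$.

Let $\mathbf n$ be the outer normal of $K$. For $v_0\in K$, the divergence theorem and convexity give
$$s-\Lambda\,\pi[v\cdot(v-v_0)]=\int_{\partial K}(v-v_0)\cdot\mathbf n\;\pi(v)\,\mathrm dS\ge0.\tag4$$
For $v_0=m$, the left side equals $s-\Lambda q$. In particular, $q\le s/\Lambda$.

Let $\tilde{\mathbb E}$ denote expectation in the model where the last noise vector $U_n$ is uniform on the sphere $\partial B$. We keep the same formulas for $K_n$ and $\pi_n$, and put $\tau=U_n\cdot(m_n-\theta)$.

**Lemma 1.** *For $s\ge2$ and every bounded measurable $g$,*
$$\mathbb E\big[g(q_n)(s-\Lambda q_n)\big]=n\,\tilde{\mathbb E}\big[g(q_n)\,\tau\big].\tag5$$

*Proof.* Almost surely, $K_n$ is an intersection of $n$ balls of $V$ with distinct centres. Its boundary therefore splits into $n$ faces, up to a null set. Take $v_0=m_n$ in Eq. 4, multiply by $g(q_n)$, and average. By exchangeability, all faces contribute equally.

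Let $\varphi$ be the prior density. The data have density $|B|^{-n}\int_{K_n}\varphi$, which cancels the normalisation of $\pi_n$. For $v$ on the last face, write $Z_i=v+x_i$. Then $x_1,\dots,x_{n-1}$ range over $B$. The components of $x_n$ in $V$ and $V^\perp$ satisfy $|x^V|=\rho:=(D-|x^\perp|^2)^{1/2}$, and $\mathbf n=-x^V/\rho$. By Fubini's theorem, the last face contributes
$$\int g(q_n)\,(m_n-v)\cdot x_n\;\varphi(v)\,\mathrm dv\prod_{i<n}\frac{\mathrm dx_i}{|B|}\;\frac{\mathrm dS(x^V)\,\mathrm dx^\perp}{\rho\,|B|}.$$
By the coarea formula, the last factor is the surface measure of $\partial B$ divided by $\sqrt D\,|B|=|\partial B|$. The integral is thus $\tilde{\mathbb E}[g(q_n)\tau]$. ∎

The next lemma describes the effect of one sample. We prove it in Appendix A.

**Lemma 2.** *Suppose that $s\to\infty$, $\kappa\to\kappa_0\in[0,\infty)$ and $\Lambda\kappa/s\to\eta\in(0,1)$. Suppose also that $q_{n-1}/\kappa$ converges in law to a random variable $Q$. Then $q_n/\kappa$ converges in law to $Q$. In the model with $U_n\in\partial B$, we have $\tilde{\mathbb E}\tau^2=O(\kappa)$ and*
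$$\Big(\frac{q_n}\kappa,\frac\tau{\sqrt\kappa}\Big)\to\Big(Q,\ \sqrt Q\,\big[h(G+\sqrt{\kappa_0Q})-G\big]\Big)\quad\text{in law},$$
*where $G$ is independent of $Q$.*

**Proposition 3.** *Let $s,n\to\infty$ and $\Lambda\kappa/s\to\eta\in(0,1)$. Then*
$$q_n\ge\big((1-\eta)^2-o_P(1)\big)\kappa,\qquad\mathbb Eq_n\le(1+o(1))\kappa.$$

*Proof.* It suffices to consider subsequences along which $\kappa\to\kappa_0\in[0,\infty]$.

**Case $\kappa_0<\infty$ –** The ratios $q_{n-1}/\kappa$ and $q_n/\kappa$ are bounded, so we may assume that the first converges in law to some $Q$. Apply Eq. 5 to a bounded continuous function of $q_n/\kappa$, and divide by $s=n\sqrt\kappa H(\sqrt\kappa)$. The moment bound in Lemma 2 lets us pass to the limit:
$$\mathbb E[g(Q)f(Q)]=0,\qquad f(Q)=1-\eta Q-\sqrt Q\,\frac{H(\sqrt{\kappa_0Q})}{H(\sqrt{\kappa_0})}.$$
Choosing $g=f$ on the range of $Q$ shows that $f(Q)=0$ almost surely. Since $f$ is decreasing and $f(1)<0$, we have $Q<1$. Then $1\le\eta+\sqrt Q$. Both claims follow.

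**Case $\kappa_0=\infty$ –** Now $\kappa\sim s/n$ and $\Lambda\sim\eta n$. The projection of the sample mean onto $V$ has mean squared error at most $s/n$, which bounds $\mathbb Eq_n$.

For the lower bound, fix a positive integer $b$ and choose $J=\lfloor s/(bn)\rfloor$ mutually orthogonal subspaces of $V$ of dimension $bn$. Let $q^{(j)}$ be the variance of the $j$th component of $\theta$, given the data and the rest of $\theta$. Subtracting the known part from the data gives our problem with $s$ replaced by $bn$. Its parameters are $\kappa'=\Psi^{-1}(b)$ and $\eta'=\eta\kappa'/b\le\eta$.

By the first case, $\mathbb E\big((1-\eta)^2\kappa'-q^{(j)}\big)_+\to0$, and this expectation does not depend on $j$. The law of total variance gives
$$q_n\ge\sum_{j\le J}\mathbb E[q^{(j)}\mid Z_1,\dots,Z_n]\ge J\big((1-\eta)^2\kappa'-o_P(1)\big).$$
Finally, $J\kappa'/\kappa\to\Psi^{-1}(b)/b$, which tends to $1$ as $b\to\infty$. ∎

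### 3.3 Grokking probability below the threshold

Take $\eta=\zeta/6$ and $\Lambda=\eta s/\kappa$. By Proposition 3, $q_n\ge(1-\zeta/2)\kappa$ with high probability. For any $x\in\mathbb R^D$, the function $|v-x|$ has second moment at least $q_n$ and variance at most $1/\Lambda=o(\kappa)$ under $\pi_n$. Eq. 3 then shows that, with high probability,
$$\sup_x\ \pi_n\{|v-x|^2\le(1-\zeta)\kappa\}\le\exp(-c_\zeta s),\tag6$$
where $c_\zeta>0$ depends only on $\zeta$. This holds whenever $s,n\to\infty$. It remains to transfer the bound to a learner that knows $|\mu|$.

*Proof of Theorem 1(a).* A learner can ignore samples, so assume $n=\lfloor(1-\zeta)n_*\rfloor$. By Eq. 2, $D\gamma\le(1-\zeta)\kappa$.

Apply a uniformly random orthogonal map of $V$ to the data and undo it on the output. The learner then succeeds with the same probability $P_{\rm G}$ for every direction. By Eq. 1, we obtain an estimator that lies within $\sqrt{D\gamma}$ of the centre with probability $P_{\rm G}$, for every centre in $V$ of norm $\rho_0=\varepsilon\sqrt D$.

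Now draw $\theta$ from the Gaussian prior and fix a unit vector $b\in V$. With high probability $|\theta|\le r:=2\sqrt{\kappa/\eta}$. Also $r<\rho_0$ eventually, because $\kappa\le s/n$. Hence $|\theta+tb|=\rho_0$ for some $t\in[\rho_0-r,\rho_0+r]$.

Cover this interval by a grid of spacing $1/(ns)$. It has $O(s^2)$ points, since $n\sqrt\kappa\le s/H(0)$. For each grid point $t'$, run the estimator on the data $Z_i+t'b$ and subtract $t'b$ from the result. This produces a list of $O(s^2)$ candidates for $\theta$.

For $x>0$, the total variation distance between $U_1$ and $U_1+xb$ is
$$\frac{|B\setminus(B+xb)|}{|B|}=\mathbb P(|U_1\cdot b|\le x/2)\le x.\tag7$$
Given $\theta$, the shifted data for the grid point nearest to $t$ are therefore within total variation distance $1/s$ of data centred at $\theta+tb$. So, with probability at least $P_{\rm G}-o(1)$, the list contains a point within $\sqrt{D\gamma}+1/(ns)$ of $\theta$.

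By Eq. 2, $\sqrt\kappa\ge c\min\{1,s/n\}$, so $1/(ns)=o(\sqrt\kappa)$. Eq. 6 also holds with $(1-\zeta+o(1))\kappa$ in place of $(1-\zeta)\kappa$, by the same derivation. It bounds the probability of the last event by $O(s^2)\exp(-c_\zeta s)+o(1)$. Thus $P_{\rm G}\to0$. ∎

**Non-linear classifiers –** Suppose that an arbitrary classifier has zero test error for two shifts $\mu,\mu'$ of norm $\varepsilon$. The unit balls around $\mu$ and $-\mu'$ then have disjoint interiors. Hence $|\mu+\mu'|\ge2$ and $|\mu-\mu'|^2\le4\gamma$. By Jung's theorem, all such shifts lie in one ball of radius $\sqrt{2\gamma}$. The proof above applies to the centre of this ball. No learner of any kind therefore succeeds with non-vanishing probability from $(1-\zeta)s/\Psi(2D\gamma)$ samples. By Eq. 2, this number is at least $(1-\zeta)n_*/2$.

### 3.4 Grokking probability above the threshold

The centroid $\hat\theta$ of $K_n$ has the least mean squared error among estimators that commute with translations by $V$ [11]. Indeed, let $Z_1^V$ be the projection of $Z_1$ onto $V$. Given the vectors $Z_i-Z_1^V$, the difference $\theta-Z_1^V$ is uniform on $K_n-Z_1^V$.

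It is thus enough to construct one such estimator with small error. We start from a rough estimate, obtained in Appendix B.

**Lemma 4.** *For $s\ge3$ and $k$ samples, there is an estimator $\hat\theta_0\in V$ that commutes with translations and orthogonal maps of $V$ and satisfies $\mathbb E|\hat\theta_0-\theta|^4\le C\,[\Psi^{-1}(s/k)]^2$.*

*Proof of Theorem 1(b, c).* Fix $\beta,\eta\in(0,1)$. Compute $\hat\theta_0$ from the first $k=\lceil\beta n\rceil$ samples. Its error $\xi=\hat\theta_0-\theta$ is spherically symmetric in $V$, and $\mathbb E|\xi|^4\le C\beta^{-4}\kappa^2$ by Eq. 2.

Set $\kappa_1=\Psi^{-1}(s/(n-k))$ and $\Lambda=\eta s/\kappa_1$. Then $\kappa\le\kappa_1\le(1+o(1))\kappa/(1-\beta)^2$. Let $M(y)$ be the mean of $\mathcal N(y,\Lambda^{-1}I_V)$ conditioned on $\bigcap_{i>k}(Z_i+B)$. Its Jacobian is $\Lambda$ times the covariance of this law, so $M$ is $1$-Lipschitz by Eq. 3. Our estimator is $M(\hat\theta_0+W)$, with an independent $W\sim\mathcal N(0,\Lambda^{-1}I_V)$. It commutes with translations for each value of $W$.

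Define
$$W'=|W|\,\frac{\xi+W}{|\xi+W|}.$$
The pair $(\xi,W)$ is rotation invariant in law, so the direction of $\xi+W$ is uniform and independent of $|W|$. Hence $W'$ has the law of $W$, and it is independent of the last $n-k$ samples. A translation by $-(\theta+W')$ turns $M(\theta+W')$ into the posterior mean of Section 3.2, with true centre $-W'$. Proposition 3 gives
$$\mathbb E|M(\theta+W')-\theta|^2\le(1+o(1))\kappa_1.$$

The points $\hat\theta_0+W$ and $\theta+W'$ are at distance $\big||\xi+W|-|W|\big|\le(|\xi|^2+2|\xi\cdot W|)/|W|$. The mean square of this distance is at most
$$\frac{2\Lambda}{s-2}\,\mathbb E|\xi|^4+\frac8s\,\mathbb E|\xi|^2\le(C\beta^{-4}\eta+o(1))\kappa.$$
Consequently,
$$\limsup\big(\mathbb E|\hat\theta-\theta|^2/\kappa\big)^{1/2}\le\frac1{1-\beta}+\frac{C\sqrt\eta}{\beta^2}.$$
Letting $\eta\to0$ and then $\beta\to0$ gives $\mathbb E|\hat\theta-\theta|^2\le(1+o(1))\kappa$.

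The law of $\hat\theta-\theta$ does not depend on $\theta$. Eq. 6, for every $\zeta$, therefore gives $|\hat\theta-\theta|^2\ge(1-o_P(1))\kappa$. The two bounds together prove (c).

If $n\ge(1+\zeta)n_*$, then $\kappa\le D\gamma/(1+\zeta)$ by Eq. 2. Thus $|\hat\mu-\mu|^2\le\gamma$ with high probability, which proves (b). ∎

### 3.5 Relation to the $1/\alpha$ law

Let $s=D\to\infty$ and $\alpha=n/D\to\infty$. Theorem 1(c) gives $|\hat\theta-\theta|=(1+o_P(1))/(H(0)\alpha)$. By the equality in Eq. 7, the unit ball around $\hat\mu$ misses a fraction
$$\frac{1+o_P(1)}{\sqrt{2\pi}\,H(0)\,\alpha}\approx\frac{0.442}\alpha$$
of the positive class. This is the learning curve that Opper and Haussler found for the Bayes-optimal perceptron, including its constant [23]. The position of the class is thus learned at the standard algebraic rate. The test error becomes zero once this smoothly decreasing error falls below the tolerance set by the gap.

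## 4 Perceptron grokking with a convex loss

We now take $s=D$ and consider the objectives
$$\mathcal R(w)=\frac1n\sum_{i=1}^n\ell(w\cdot z_i)+\lambda_1\|w\|_1+\frac{\lambda_2}2|w|^2.\tag8$$
Here $\ell:\mathbb R\to\mathbb R$ is convex, $\lambda_1,\lambda_2\ge0$, and $\lambda_1+\lambda_2>0$. The model of [2] has $\ell(x)=(1-x)^2/2$. The logistic and hinge losses are also included.

**Theorem 2.** *Fix $\zeta\in(0,1)$. Let $D\to\infty$ and $\gamma\to0$, and let the direction $e$ be uniformly random.*

*(a) Suppose that $\log(1/\gamma)=D^{o(1)}$ and $n\le(1-\zeta)/\gamma$. With high probability, no minimiser of any objective of the form of Eq. 8 has zero test error.*

*(b) If $n\ge(1+\zeta)/\gamma$, the minimiser for the square loss with $\lambda_1=0$ and any fixed $\lambda_2>0$ has $P_{\rm G}\to1$.*

The event in (a) covers all objectives at once. The loss and the strengths may therefore be tuned on the test distribution.

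### 4.1 Monotone weights

At a minimiser, each sample enters the gradient with a weight that is monotone in its margin. Call a unit vector $a\in\mathbb R^n$ *admissible* if, for some $\delta$ with $|\delta|^2\le\gamma$,
$$a_j>a_i\ \Longrightarrow\ (e+\delta)\cdot U_j\le(e+\delta)\cdot U_i\qquad\text{for all }i,j.$$
In Appendix C we show that such weights cannot cancel the noise orthogonal to $e$.

**Lemma 5.** *Fix $e$ and an orthogonal projection $P$ of rank at least $D-2$ with $Pe=0$. Let $D\to\infty$, $n\gamma\le1$ and $\log(nD)=D^{o(1)}$. Then*
$$\sup_{a\ \mathrm{admissible}}\ \Big|\,\big|P\textstyle\sum_ia_iU_i\big|-\sqrt D\,\Big|=o_P(\sqrt D).$$

### 4.2 Grokking probability

*Proof of Theorem 2.*

**Case $n\gamma\le1-\zeta$ –** Let $\sigma_0$ be the vector of signs of the coordinates of $e$. Let $f$ be the unit vector along $\sigma_0-(\sigma_0\cdot e)e$. With high probability,
$$\sigma_0\cdot e=\big(\sqrt{2/\pi}+o(1)\big)\sqrt D,\qquad\sigma_0\cdot f=\big(\sqrt{1-2/\pi}+o(1)\big)\sqrt D,$$
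and only $o(D)$ coordinates have $|e_j|\le\gamma^{1/4}/\sqrt D$. We also apply Lemma 5 to the projections $P_1$ onto $e^\perp$ and $P_2$ onto $\{e,f\}^\perp$. The rest of the argument is deterministic on these events.

Suppose that a minimiser $w$ is a positive multiple of $e+\delta$, as in Eq. 1. Its optimality condition is
$$\sum_ia_iZ_i=b_2(e+\delta)+b_1\sigma,\qquad b_1,b_2\ge0.\tag9$$
Here $\sigma$ is a subgradient of $\|\cdot\|_1$ at $w$, and $-n\sqrt D\,a_i\in\partial\ell(w\cdot z_i)$. The right side has positive inner product with $w$, so $a\ne0$. Rescale Eq. 9 so that $|a|=1$. By convexity of $\ell$, the vector $a$ is admissible.

At most $\sqrt\gamma D$ coordinates have $|\delta_j|\ge\gamma^{1/4}/\sqrt D$. Thus $\sigma$ and $\sigma_0$ differ in $o(D)$ coordinates, and $|\sigma-\sigma_0|=o(\sqrt D)$. We now take three components of Eq. 9.

1. Along $e$, we have $\sigma\cdot e>0$ and, with high probability, $\max_i|U_i\cdot e|=o(\sqrt D)$. The Cauchy–Schwarz inequality gives $b_2\le(1+o(1))\sqrt{nD}$. Hence $b_2|\delta|\le(\sqrt{1-\zeta}+o(1))\sqrt D$.
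2. Along $f$, we get $b_1\,\sigma\cdot f\le|P_1\sum_ia_iU_i|+b_2|\delta|\le3\sqrt D$. Hence $b_1=O(1)$.
3. Applying $P_2$, which annihilates $e$ and $\sigma_0$, gives
$$(1-o(1))\sqrt D\le b_2|\delta|+b_1|\sigma-\sigma_0|\le\big(\sqrt{1-\zeta}+o(1)\big)\sqrt D.$$

This is a contradiction.

**Case $n\gamma\ge1+\zeta$ –** Let $\bar z=\mu+\bar u$ be the sample mean and $S$ the centred sample covariance. By the Sherman–Morrison formula, the minimiser is a positive multiple of
$$w=\Big(\lambda_2+\frac1{D+2}\Big)(S+\lambda_2I)^{-1}\bar z=\bar z-(S+\lambda_2I)^{-1}(\Gamma-\bar u\bar u^{\mathsf T})\bar z,$$
where $\Gamma=\frac1n\sum_iu_iu_i^{\mathsf T}-\frac1{D+2}I$. The matrix $\Gamma$ is an average of independent centred terms. Hence $\mathbb E|\Gamma e|^2\le1/(nD)$ and $\mathbb E\|\Gamma\|_F^2\le1/n$.

Moreover, $n|\bar u|^2\to1$ in probability. Its diagonal part $\frac1n\sum_i|u_i|^2$ tends to $1$, and its off-diagonal part has mean zero and variance at most $2/D$. It follows that $|w-\bar z|=O_P((nD)^{-1/2}+n^{-1})$ and $|w-\mu|^2=(1+o_P(1))/n$. This is at most $\gamma$ with high probability. ∎

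## 5 Summary and discussion

**Optimal grokking –** For $D\to\infty$, $\gamma\to0$ and a random direction, the best learner of a linear classifier reaches zero test error at $D/\Psi(D\gamma)$ samples. Knowing that the shift is supported on $s$ given coordinates divides this number by $D/s$, as long as $s$ and the new threshold diverge. In that regime, sparsity with an unknown support cannot save more.

**Perceptron grokking –** When also $\log(1/\gamma)=D^{o(1)}$, the best regularised convex margin loss needs more samples by the factor $\Psi(D\gamma)/(D\gamma)$. The $L_2$ model of [2] is therefore asymptotically optimal exactly when $D\gamma\to\infty$. For smaller gaps, the distances of the samples from the boundary of their ball carry information that these losses do not use.

Our results concern the final classifier, and we have not bounded the grokking time. We leave open the exact constant for non-linear classifiers, and whether the restriction on $\log(1/\gamma)$ in Theorem 2(a) is needed. The densities in [2] that diverge at the boundary would require a different argument, because their posteriors are not log-concave.

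## References

[1] A. Power, Y. Burda, H. Edwards, I. Babuschkin, V. Misra. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.

[2] B. Žunkovič, E. Ilievski. Grokking phase transitions in learning local rules with gradient descent. arXiv:2210.15435; *J. Mach. Learn. Res.* 25(199), 2024.

[3] A. Engel, C. Van den Broeck. *Statistical Mechanics of Learning*. Cambridge University Press, 2001.

[4] N. Levi, A. Beck, Y. Bar-Sinai. Grokking in linear estimators: a solvable model that groks without understanding. arXiv:2310.16441.

[5] M. Xu, G. Vardi, I. Safran. To grok grokking: provable grokking in ridge regression. arXiv:2601.19791.

[6] A. Beck, N. Levi, Y. Bar-Sinai. Grokking at the edge of linear separability. arXiv:2410.04489.

[7] K. Lyu et al. Dichotomy of early and late phase implicit biases can provably induce grokking. arXiv:2311.18817.

[8] X. Mai, Z. Liao. High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss. arXiv:1905.13742.

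[9] F. Mignacco, F. Krzakala, Y. Lu, P. Urbani, L. Zdeborová. The role of regularization in classification of high-dimensional noisy Gaussian mixture. *ICML*, 2020.

[10] A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.

[11] E. J. G. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30, 1939.

[12] I. A. Ibragimov, R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[13] A. Marynych, I. Molchanov. Facial structure of strongly convex sets generated by random samples. *Adv. Math.* 395, 2022.

[14] N. Henze. Joint extreme-value asymptotics for the radius and centre of smallest enclosing balls. arXiv:2611.23402.

[15] S. Gupta, J. C. H. Lee, E. Price. High-dimensional location estimation via norm concentration for subgamma vectors. *ICML*, 2023.

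[16] D. Bean, P. Bickel, N. El Karoui, B. Yu. Optimal M-estimation in high-dimensional regression. *PNAS* 110, 2013.

[17] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116, 2019.

[18] M. Shcherbina, B. Tirozzi. Rigorous solution of the Gardner problem. *Commun. Math. Phys.* 234, 2003.

[19] M. Talagrand. *Mean Field Models for Spin Glasses*, Vol. I. Springer, 2011.

[20] P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.* 12, 1984.

[21] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

[22] S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10, 2000.

[23] M. Opper, D. Haussler. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Phys. Rev. Lett.* 66, 1991.

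[24] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.

[25] Y. Plan, R. Vershynin. Random matrices acting on sets: independent columns. arXiv:2502.16827.

## A The effect of one sample

We prove Lemma 2. Write $\pi,m,q$ for $\pi_{n-1},m_{n-1},q_{n-1}$, and $U=U_n$. In both models, given the first $n-1$ samples, $\theta$ has law $\pi$ and is independent of $U$. The measure $\pi_n$ is $\pi$ conditioned on $\theta+U+B$. Let $p$ be the $\pi$-measure of this set. For $U\in\partial B$, the set is $\{R\ge0\}$, where
$$R(v)=U\cdot(v-\theta)-\tfrac12|v-\theta|^2.$$

### A.1 Convergence in law

It suffices to treat every deterministic sequence of restricted Gaussians $\pi$ for which $q/\kappa$ tends to a constant $Q$. Indeed, $q/\kappa$ is bounded and the limit law is continuous in $Q$. A subsequence argument then makes the convergence uniform in $\pi$, and we can average over $\pi$.

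We first take $U$ uniform on $\partial B$, find the limit of $\tau$, and show that $1/p=O_P(1)$.

**Case $Q>0$ –** Let $v_0=\theta,v_1,v_2$ be independent with law $\pi$. Put $\xi_j=(v_j-m)/\sqrt q$ and $G_j=U\cdot\xi_j$. By Eq. 3,
$$\mathrm{Var}\,|\xi_j|^2\le\frac4{\Lambda q},\qquad\mathbb E(\xi_i\cdot\xi_j)^2\le\frac1{\Lambda q}\quad(i\ne j).$$
Since $\Lambda q\to\infty$, the Gram matrix of the $\xi_j$ tends to the identity in probability. By rotation invariance of $U$, the variables $G_0,G_1,G_2$ converge jointly to independent standard normals. Their fourth moments are bounded.

For $j=1,2$, let $I_j$ be the indicator of $R(v_j)\ge0$, that is, of
$$G_j-G_0\ge\tfrac12\sqrt q\,|\xi_j-\xi_0|^2.$$
The right side tends to $b=\sqrt{\kappa_0Q}$ in probability. The two replicas are independent given $(\theta,U)$, so
$$\mathbb E\big(p-\bar\Phi(G_0+b)\big)^2=\mathbb E\prod_{j=1,2}\big(I_j-\bar\Phi(G_0+b)\big)\to0,$$
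$$\mathbb E\big(\mathbb E[G_1I_1\mid\theta,U]-\phi(G_0+b)\big)^2=\mathbb E\prod_{j=1,2}\big(G_jI_j-\phi(G_0+b)\big)\to0.$$
The limits vanish because, for independent normals, each factor has mean zero given $G_0$. Hence $1/p=O_P(1)$ and
$$\frac\tau{\sqrt q}=\frac{\mathbb E[G_1I_1\mid\theta,U]}p-G_0=h(G_0+b)-G_0+o_P(1).$$

**Case $Q=0$ –** Now $q\to0$. Write $p=p_0-p_1$, where
$$p_0=\pi\{U\cdot(v-\theta)\ge0\},\qquad p_1=\pi\{0\le U\cdot(v-\theta)<\tfrac12|v-\theta|^2\}.$$
The variable $p_0$ is uniform on $[0,1]$. The bound on the marginal density of $U$ gives $\mathbb Ep_1\le\sqrt q$. Hence again $1/p=O_P(1)$, and
$$|\tau|\le\pi[|U\cdot(v-\theta)|]/p=O_P(\sqrt q)=o_P(\sqrt\kappa).$$

**Change of the variance –** If $U$ is uniform on $B$, write $U=r\tilde U$ with $r\le1$ and $\tilde U$ uniform on $\partial B$. By convexity, $U+B\supset(\tilde U+B)\cap B$. Also $\mathbb E\,\pi\{v-\theta\notin B\}\le2q/D\to0$. So $1/p=O_P(1)$ in this model too.

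In both models, Eq. 3 and $\pi_n\le\pi/p$ give
$$|m_n-m|^2\le\frac1{\Lambda p},\qquad\big|\pi_n[|v-m|^2]-q\big|\le\frac2p\sqrt{\frac q\Lambda}.$$
Both bounds are $o_P(\kappa)$, so $q_n-q=o_P(\kappa)$.

### A.2 Second moment

For $U\in\partial B$, we have $\tau=\pi_n[R]+\frac12\pi_n[|v-\theta|^2]$. Since $\theta\in K_n$, Eq. 4 with $v_0=\theta$ gives
$$\tfrac12\pi_n[|v-\theta|^2]\le\pi_n[v\cdot(v-\theta)]+\tfrac12|\theta|^2\le s/\Lambda+\tfrac12|\theta|^2.$$
The right side has second moment $O(\kappa^2)$.

The function $R$ is concave. Marginals of log-concave functions are log-concave [21], so $S(r)=\pi\{R\ge r\}$ is log-concave. Therefore
$$\pi[R-r\mid R\ge r]=\int_0^\infty\frac{S(r+t)}{S(r)}\,\mathrm dt$$
is non-increasing in $r$. Let $r_0$ be the smaller of $0$ and a median of $R$ under $\pi$. A median minimises the mean absolute deviation, so
$$0\le\pi_n[R]\le\pi[R-r_0\mid R\ge r_0]\le2\pi[|R-r_0|]\le2\pi[|R|].$$
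A point $v$ drawn from $\pi$ has the prior as its marginal law, as does $\theta$. Both are independent of $U$. Thus
$$\tilde{\mathbb E}\,\pi[R^2]=\mathbb E|v-\theta|^2+\tfrac14\mathbb E|v-\theta|^4=O(\kappa+\kappa^2).$$
Since $\kappa$ is bounded, $\tilde{\mathbb E}\tau^2=O(\kappa)$. ∎

## B The rough estimate

We prove Lemma 4. Let $C_0$ be a large absolute constant.

**Case $k\le C_0s$ –** Take the projection of the sample mean onto $V$. Each coordinate of its error has fourth moment at most $3/k^2$, so $\mathbb E|\hat\theta_0-\theta|^4\le3(s/k)^2$. Since $s/k\ge1/C_0$, Eq. 2 gives $s/k\le C\Psi^{-1}(s/k)$.

**Case $k>C_0s$ –** Take the centroid of $K_k$. Its error is at most $\Delta=\max_{v\in K_k}|v-\theta|$.

Fix $r\in[C_0s/k,1]$, and call sample $i$ *outer* if $|U_i|^2\ge D-r/2$. This has probability at least $1-\exp(-r/4)\ge r/5$, independently of the direction $\omega_i=\sqrt D\,U_i/|U_i|$.

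If $\Delta\ge r$, then by convexity $\theta+rb\in K_k$ for some unit vector $b\in V$. The inequality $|U_i-rb|^2\le D$ gives $U_i\cdot b\ge-1/4$ for every outer sample. The directions of the outer samples therefore all miss the cap $\{\omega\in\partial B:\omega\cdot b<-1/2\}$.

These caps have measure at least $1/4$ and form a class of VC dimension at most $s+1$. By the $\epsilon$-net theorem [24], $j\ge Cs$ independent points miss some set of such a class with probability at most $\exp(-cj)$. A Chernoff bound on the number of outer samples now gives
$$\mathbb P(\Delta\ge r)\le2\exp(-ckr),\qquad C_0s/k\le r\le1.$$

For larger values we use $\Delta\le2\rho$, where $\rho$ is the radius of $V\cap(Z_1+B)$. The variable $\rho^2/D$ has the law $\mathrm{Beta}(s/2+1,(D-s)/2)$, or equals $1$ if $s=D$. Hence $\mathbb E\rho^8\le(s+8)^4$. Integrating the tail, and using the Cauchy–Schwarz inequality on $\{\Delta>1\}$, we get
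$$\mathbb E\Delta^4\le C(s/k)^4+Cs^2\exp(-ck/2)\le C(s/k)^4.$$
Since $s/k\le1$, Eq. 2 gives $(s/k)^2\le C\Psi^{-1}(s/k)$. ∎

## C Admissible weights

We prove Lemma 5. Put $L=\log(nD)$ and $t_i=U_i\cdot e$, and relabel the samples so that $t_1<\dots<t_n$. Subgaussian tails and the bound $\mathbb P(|U_i|^2\le D-x)\le\exp(-x/2)$ give, with high probability,
$$|t_i|\le C\sqrt L,\qquad|PU_i|^2\ge D-CL,\qquad|U_i\cdot U_j|\le C\sqrt{DL}\quad(i\ne j).\tag{10}$$

**Spacings –** Let $F$ be the distribution function of a marginal of $B$. Its density is proportional to $(1-t^2/D)^{(D-1)/2}$. The logarithmic derivative of this density is $O(\sqrt L)$ for $|t|=O(\sqrt L)$. Integrating the density over $[t-L^{-1/2},t]$ shows that $(\log F)'\le C\sqrt L$ in that range.

By Rényi's representation of order statistics, the variables $l\,[\log F(t_{l+1})-\log F(t_l)]$ are independent standard exponentials. A Chernoff bound and a union bound give, with high probability,
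$$t_j-t_i\ge\frac{c\,(j-i)}{j\sqrt L}\qquad\text{whenever }j-i\ge CL.\tag{11}$$

**Level sets –** Let $a$ be admissible, and let $A=\{i:a_i>x\}$ have $k$ elements. We claim that, on these events,
$$r:=|A\setminus\{1,\dots,k\}|\le CLD^{1/4}\sqrt k.\tag{12}$$
If $r\le\sqrt D$, this follows from $r\le\sqrt{rk}$.

Otherwise, pair the $\lceil r/2\rceil$ smallest elements $i$ of $\{1,\dots,k\}\setminus A$ with distinct elements $j>k$ of $A$. Each such $i$ has $k+1-i\ge r/2\ge CL$. Admissibility and Eq. 11 give
$$\delta\cdot(U_i-U_j)\ge t_j-t_i\ge t_{k+1}-t_i\ge\frac{cr}{k\sqrt L}.$$
Summing over the pairs and using Eq. 10, we obtain
$$\frac{cr^2}{k\sqrt L}\le\sqrt\gamma\,\Big|\sum(U_i-U_j)\Big|\le C\sqrt\gamma\,\big(rD+r^2\sqrt{DL}\big)^{1/2}\le C\sqrt\gamma\,r\,(DL)^{1/4}.$$
Since $k\gamma\le1$, Eq. 12 follows. By the symmetry $U\mapsto-U$, the sets $\{i:a_i<x\}$ satisfy the same bound relative to the last $k$ indices.

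**Gaussian complexity –** Let $T\subset\mathbb R^n$ be the set of unit vectors whose level sets satisfy these two bounds. This set is deterministic, and with high probability it contains every admissible vector.

Let $g$ be a standard Gaussian vector in $\mathbb R^n$. Let $M$ be the maximum of $|\sum_{i\in J}g_i|/\sqrt{|J|}$ over intervals $J$, so that $\mathbb EM\le C\sqrt L$. For every level set $A$ of a vector in $T$,
$$\Big|\sum_{i\in A}g_i\Big|\le M(\sqrt k+2r)\le CMLD^{1/4}\sqrt{|A|}.$$
Let $a_k^*$ be the decreasing rearrangement of the positive part of $a$. Then
$$\int_0^\infty\sqrt{|\{i:a_i>x\}|}\,\mathrm dx=\sum_ka_k^*\big(\sqrt k-\sqrt{k-1}\big)\le C\sqrt L,$$
and the same holds for the negative part. Writing $a$ as an integral of indicators of its level sets gives
$$\mathbb E\sup_{a\in T}|g\cdot a|\le CL^2D^{1/4}=o(\sqrt D).$$

**Conclusion –** We use the following theorem [25, Corollary 1.4]. Let $\omega_i$ be independent centred random vectors of norm $\sqrt D$ with subgaussian norm at most $C$. Then, for every $T'\subset\mathbb R^n$,
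$$\mathbb E\sup_{b\in T'}\Big|\,\big|\textstyle\sum_ib_i\omega_i\big|-\sqrt D\,|b|\,\Big|\le C'\,\mathbb E\displaystyle\sup_{b\in T'}|g\cdot b|.$$

Condition on all $t_i$ and all $\rho_i=|PU_i|/\sqrt D\le1$. The vectors $\omega_i=PU_i/\rho_i$ are then independent and uniform on a sphere in the range of $P$. Apply the theorem to $T'=\{(\rho_ia_i)_i:a\in T\}$. By the contraction principle, the right side is at most $C'\,\mathbb E\sup_{a\in T}|g\cdot a|=o(\sqrt D)$. By Eq. 10, $|b|=1-o(1)$ uniformly on $T'$ with high probability. Markov's inequality completes the proof. ∎
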